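# STOCHASTIC SEQUENTIAL ASSIGNMENT UNDER THE THRESHOLD CRITERION IS STRONGLY PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

In the stochastic sequential assignment problem, $n$ workers are matched to $n$ *i.i.d.* tasks as they arrive, and each match earns the product of the two values. A simple rule maximizes the expected total reward. This paper shows that the problem becomes PSPACE-complete when the objective is to minimize the probability that the total reward does not exceed a target. For every fixed $\varepsilon\in(0,1)$, approximating this minimum within additive error $n^{-\varepsilon}$ is PSPACE-hard, even if all values and the common denominator of the probabilities are integers bounded by a polynomial in $n$. The same error is hard to achieve for continuous task values with a polynomially bounded density. Unless PSPACE = MA, policies of this accuracy cannot always be described by circuits of polynomial size. When probabilities are written in binary, approximation within a factor $2^{N^{1-\varepsilon}}$ is also PSPACE-hard, where $N$ is the input length.

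## 1. INTRODUCTION

In the stochastic sequential assignment problem (SSAP) of Derman, Lieberman, and Ross [5], tasks with *i.i.d.* values $X_1,\ldots,X_n$ arrive one at a time. Each must be given immediately to an unused worker, and giving a task of value $x$ to a worker of value $p$ earns $px$. The expected total reward is maximized by comparing each task with a table of $O(n^2)$ breakpoints, which do not even depend on the worker values.

The model has been applied to kidney allocation by Su and Zenios [14] and to passenger screening by McLay, Jacobson, and Nikolaev [9]. In such settings the chance of a poor outcome can matter more than the mean. Baharian and Jacobson [2] therefore introduce the target-dependent problem (TSSAP), which minimizes the probability that the total reward is at most a target $\tau$. They build on the threshold criterion for Markov decision processes of White [16] and Wu and Lin [17], derive optimality equations, and prove convergence of the grid method of Boda et al. [4] for continuous task values. A long-run version is treated in [3]. Both the exact and the approximate method in [2] visit all $2^n$ subsets of workers. This leaves the question of whether the TSSAP has an efficient solution comparable to that of [5].

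The present paper answers this question in the negative, under standard complexity assumptions. Let $V^*$ denote the minimum threshold probability, and fix $\varepsilon\in(0,1)$. Two results are proven.

First, approximating $V^*$ within additive error $n^{-\varepsilon}$ is PSPACE-hard, even when every number in the input is polynomially bounded and $1/4\le V^*\le3/4$ (Theorem 7.3 and Corollary 7.4). The result extends to the continuous model of [2] with polynomially bounded densities, where a grid of polynomial size already achieves this error. Thus no refinement of the grid method achieves it in polynomial time unless P = PSPACE. Moreover, unless PSPACE = MA, some instances have no policy of this accuracy with a polynomial-size circuit, however long one is willing to search for it.

Second, if probabilities are written in binary, then approximating $V^*$ within a factor $2^{N^{1-\varepsilon}}$ is PSPACE-hard, where $N$ is the input length (Theorem 5.2). The same construction excludes fully polynomial approximation schemes for value-at-risk and conditional value-at-risk at a risk level given in binary, unless P = PSPACE.

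Several hardness results are known for related problems. PSPACE-hardness in stochastic optimization goes back to Papadimitriou [10]. The closest result for the threshold criterion is that of Haase and Kiefer [7], who prove PSPACE-completeness for acyclic Markov decision processes. Their reduction designs the transition structure and needs exponentially large costs; with small costs their problem is polynomial. Papadimitriou et al. [11] prove PSPACE-hardness of approximation for online stochastic matching, using a designed graph and a prescribed arrival order. Goerigk, Lendl, and Wulf [6] obtain PSPACE-completeness for multistage robust versions of NP-hard problems, and Teng and Yang [15] prove #P-hardness for the prophet secretary problem. The TSSAP offers no graph, transition structure, or arrival order to design, and its offline version is solved by sorting. Three ingredients below are borrowed: the digit encodings familiar from subset-sum reductions, the representation of true literals by unused workers from [11], and the idea, used differently in [7], of choosing probabilities that make exact attainment of a total decisive.

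Section 2 gives an example of the basic mechanism, and Section 3 states the computational problem. Section 4 shows how the target can be used to condition on the composition of an *i.i.d.* sequence. Section 5 treats relative error. Sections 6 and 7 treat additive error, and Section 8 concludes.

## 2. AN ILLUSTRATIVE EXAMPLE

Consider $h$ workers with total value $W$, and fix integers $t<h$ and $g$. Suppose that the first $t$ tasks have value 1 and that the others either all have value 0 or all have value 2. The decision-maker must earn at least $g$ in the first scenario and at least $2W-g$ in the second. If the workers given to the first $t$ tasks have total value $S$, then the two rewards are $S$ and $2W-S$. Both goals are met exactly when $S=g$. Hedging between the scenarios is therefore a subset-sum problem.

This example is not a TSSAP, since its tasks are dependent, their order is fixed, and its target varies with the scenario. Section 4 removes the first and third obstacles by adding rare tasks, called markers, each of which names a scenario and its target. Decisions then matter only if exactly one marker arrives and the other tasks agree with it. The random order is handled separately in Sections 5 and 7.

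## 3. MODEL DESCRIPTION

An instance consists of positive integers $p_1,\ldots,p_n$, a probability mass function $f$ with rational values on a finite set of non-negative integers, and an integer target $\tau$. A policy $\phi$ may be randomized and may depend on the whole history. Let $R^\phi$ be its total reward, and define
$$V^*=V^*(\tau):=\min_\phi P\{R^\phi\le\tau\}.$$
An assignment *fails* if its reward is at most $\tau$ and *succeeds* otherwise. For a set $A$ of unused workers and a remaining target $t$, the optimality equations of [2] can be written as
$$V(\emptyset,t)=I_{\{t\ge0\}},\qquad V(A,t)=\sum_x f(x)\min_{j\in A}V(A\setminus\{j\},t-p_jx).\tag{3.1}$$
In particular, a deterministic optimal policy exists. Proposition 3.1 gives the upper bound on the complexity.

**PROPOSITION 3.1:** *$V^*$ can be computed in polynomial space.*

PROOF: Evaluate (3.1) depth first. The depth is $n$, and each value lies in $[0,1]$ and is a multiple of $D^{-n}$, where $D$ is a common denominator of $f$. ■

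Distinguishing two cases is called PSPACE-hard if every language in PSPACE has a polynomial-time reduction that sends its members to the first case and its non-members to the second. The class MA consists of the languages whose members have short certificates that a randomized polynomial-time algorithm can check with bounded error; see [1].

## 4. CONDITIONING THROUGH THE TARGET

Define a *scheme* to consist of the following integer data, where $n\ge2$:

- There are $n-1$ workers with *weights* $w_1,\ldots,w_{n-1}\ge0$.
- There are finitely many task *types*. Each has a *class* in $\{0,\ldots,8\}$, a *size* $\xi\ge0$, and a *bonus* $y$. Different types have different sizes.
- There is a finite set of *contracts*. A contract $e$ is a tuple of class counts $n_0(e),\ldots,n_8(e)\ge0$ with sum $n-1$, a total size $a(e)\ge0$, and a *quota* $b(e)$.

A collection of $n-1$ tasks *matches* $e$ if it has these class counts and this total size. The *score* of an assignment of the tasks to the workers is $\sum(w\xi+y)$, summed over assigned pairs. The assignment *fulfils* $e$ if its score is at least $b(e)$. Let $M\ge n$ bound the absolute values of all the data. Lemma 4.1 turns a scheme into a TSSAP and leaves $f$ free.

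**LEMMA 4.1:** *From a scheme one can compute in polynomial time worker values $p_1,\ldots,p_n$, a target $\tau$, an integer $T$, and distinct task values, one for each type and one (a marker) for each contract. Each task value has an associated level $x$. All these numbers are positive integers at most $M^{O(1)}$, and $\max_jp_j\le(1+1/n)\min_jp_j$. For every sequence of $n$ tasks:*

*(i) If $\sum x<T$, then every assignment fails. If $\sum x>T$, then every assignment succeeds.*

*(ii) $\sum x=T$ if and only if the sequence consists, in any order, of the marker of one contract $e$ and $n-1$ tasks that match $e$.*

*(iii) In that case, an assignment succeeds if and only if the marker receives worker $n$ and the rest of the assignment fulfils $e$.*

PROOF: Put $G:=Mn^9$, $T:=6nGM$, $K:=14nM^2T$, and $w_n:=2M$. For a type of class $i$, let
$$x:=G\xi+n^i,\qquad \eta:=Gy.$$
For the marker of $e$, let
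$$x:=T-Ga(e)-\sum_in_i(e)n^i,\qquad \eta:=-w_nx-Gb(e).$$
The task values are $Kx+\eta$, the worker values are $p_j:=K+w_j$, and $\tau:=K^2T-K/2$. The pairs $(x,\eta)$ are distinct, $1\le x\le T$, and $|\eta|\le3MT<K/2$. Hence the task values are positive and distinct, and the stated bounds hold.

For any assignment, let $Z:=\sum(wx+\eta)$. Its reward $R$ satisfies
$$R-\tau=K\Big[K\Big(\sum x-T\Big)+Z\Big]+\Big(\frac K2+\sum w\eta\Big).$$
Since $|\sum w\eta|\le6nM^2T$, the last term lies in $(0,K)$. The assignment therefore succeeds exactly when the integer in square brackets is non-negative. As $|Z|\le5nMT<K$, statement (i) follows. When $\sum x=T$, success is equivalent to $Z\ge0$.

Every type has level below $2GM$, and every marker has level above $T-2GM$. Thus $\sum x<T$ if there is no marker, and $\sum x>T$ if there are two or more. Suppose that there is one marker, for $e$, and that the other tasks have class counts $n_i$. Then $\sum x=T$ means
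$$G\sum\xi+\sum_in_in^i=Ga(e)+\sum_in_i(e)n^i.$$
Both sums over $i$ are base-$n$ expansions of numbers below $n^9\le G$. This proves (ii).

If the marker receives worker $n$, then
$$Z=G\,(\text{score}-b(e))+\sum w\,n^{\text{class}},$$
where the last sum is over the other tasks and lies in $[0,G)$. Hence $Z\ge0$ exactly when $e$ is fulfilled, and in any case $Z\le2nGM^2$. If the marker does not receive worker $n$, then exchanging it with the task that does increases $Z$ by at least $M(T-4GM)\ge4nGM^2$. Therefore $Z<0$ before the exchange, which proves (iii). ■

## 5. APPROXIMATION WITH RELATIVE ERROR

This section applies the hedging constraint of Section 2 at many stages at once. Consider the following *checkpoint game*, played for $r$ steps with a pool of non-negative integer weights. At each step an opponent shows a bit, and then the player removes a weight from the pool. After $t$ steps, let $a_t$ be the number of ones shown and $S_t$ the total weight removed. Certain pairs $(t,a)$ with $0\le a\le t\le r$ are *checkpoints* and carry a number $g(t,a)$. The player wins if $S_t=g(t,a_t)$ whenever $(t,a_t)$ is a checkpoint.

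Deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete [13]. Lemma 5.1 reduces this problem to the game.

**LEMMA 5.1:** *From such a formula one can compute in polynomial time a checkpoint game that the player can win if the formula is true and the opponent can win if it is false. The pool has $h>r$ weights, and all numbers are at most $h^{O(1)}$.*

PROOF: Let there be $k\ge1$ variables, numbered in order of quantification, and $m\ge1$ non-empty clauses. Number the two literals of variable $i$ as $2i-1$ and $2i$. Let $A_i:=\{2i-1,2i\}$ for $i\le k$, and let $A_{k+j}$ be the set of literals of clause $j$. Put $D_i:=(k+m+i)(4k+1)$ for $1\le i\le k+m$. The pool contains a weight $\ell$ for each literal $\ell$, a *complement* $D_i-\ell$ for each $i$ and $\ell\in A_i$, and $2m$ zeros.

Two weights of the pool have sum $D_i$ only if they are $\ell$ and $D_i-\ell$ for some $\ell\in A_i$. Indeed, two complements have a larger sum, and two non-complements have a smaller one. A complement $D_{i'}-\ell$ plus a weight in $\{0,\ldots,2k\}$ is divisible by $4k+1$ only if that weight is $\ell$.

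Let $r:=2k+2m+2$ and $\bar D_i:=D_1+\cdots+D_i$. Note that $h\ge4k+3m>r$. The checkpoints are
$$\begin{aligned}
g(2i,a)&=\bar D_i &&\text{for }1\le i\le k\text{ and all }a,\\
g(2i-1,a)&=\bar D_{i-1}+2i-1+(a\bmod2)&&\text{for universal variables }i\text{ and all }a,\\
g(r-2,a)&=\bar D_k&&\text{for all }a,\\
g(r,a)&=\bar D_k+D_{k+j}&&\text{for }1\le j\le m\text{ and }a\equiv2j\pmod{2m}.
\end{aligned}$$
A player who meets the checkpoints removes exactly one literal of variable $i$ in steps $2i-1$ and $2i$. Declare that literal false. For an existential variable the player chooses it, and for a universal variable the opponent's bit determines it.

If the formula is true, then the player can make every clause true in this way. She then removes the zeros. At step $r-1$ she takes $j\equiv\lceil a_{r-1}/2\rceil\pmod m$ and removes a true literal $\ell$ of clause $j$, followed by $D_{k+j}-\ell$. If $a_r$ is even, then $a_r/2=\lceil a_{r-1}/2\rceil$, so she wins.

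If the formula is false and the player meets the checkpoints up to step $2k$, then the opponent can make some clause $j$ false. He uses the next $2m$ steps to reach $a_{r-2}\equiv2j\pmod{2m}$ and then shows two zeros. The last two checkpoints together require a literal of clause $j$, and none is left. ■

Theorem 5.2 combines the game with Lemma 4.1.

**THEOREM 5.2:** *There is an absolute constant $C$ such that, for every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to approximate $V^*$ within a factor $2^{N^{1-\varepsilon}}$, where $N$ is the input length and probabilities are written in binary. This holds even if all worker values, task values, and the target are at most $n^C$.*

PROOF: Take the game of Lemma 5.1. Let $W$ be the total weight of the pool, $H:=W+1$, and $n:=h+1$. Form a scheme whose workers are the pool. There are four types, each in its own class and with bonus zero: *low* tasks of size $0$, *requests* of sizes $H$ and $H+1$ that represent the bits 0 and 1, and *high* tasks of size $2H$.

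Each checkpoint $(t,a)$, with $g=g(t,a)$, gives two contracts. Both specify $t$ requests, of which $a$ represent ones. In the first, the other $h-t$ tasks are low and the quota is $Hg$. In the second, they are high and the quota is $2HW-Hg$. Let $S$ be the weight assigned to requests, and let $S'\in[0,H)$ be the part assigned to ones. The two scores are $HS+S'$ and $2HW-HS+S'$. Thus the first contract is fulfilled exactly when $S\ge g$, and the second exactly when $S\le g$. Apply Lemma 4.1.

Suppose that the formula is true, and consider the following policy. The marker receives worker $n$. Requests are served by the player's winning strategy until the first high or low task arrives. If that task is high, then from that point on high tasks receive the heaviest unused pool workers and requests the lightest. If it is low, then low tasks receive the lightest and requests the heaviest. Consider a sequence with $\sum x=T$. Continuing the winning strategy on the remaining requests would have given $S=g$. The policy therefore obtains $S\le g$ in the high case and $S\ge g$ in the low case. It succeeds on every such sequence.

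Suppose that the formula is false, and fix a deterministic policy. Send requests according to the opponent's winning strategy. If a request receives worker $n$, complete the sequence so that $\sum x=T$. This is possible because fewer than $r$ bits can always be continued to a checkpoint, and the opponent's $r$th bit ends at one. Otherwise the policy reaches a checkpoint with $S\ne g$. Append low tasks if $S<g$ and high tasks if $S>g$, and then the corresponding marker. In each case the policy fails on a sequence with $\sum x=T$.

Let $s$ be the number of task values. Give each value of level $x$ the probability $2^{\lambda x}/\Omega$, where $\lambda$ is a positive integer and $\Omega$ normalizes the sum. Every sequence with $\sum x=T$ has probability $\beta:=2^{\lambda T}/\Omega^n$. Every sequence with $\sum x<T$ has probability at most $2^{-\lambda}\beta$. Hence
$$V^*\le s^n2^{-\lambda}\beta\ \text{ if the formula is true},\qquad V^*\ge\beta\ \text{ if it is false}.\tag{5.1}$$
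Here $s\le n^{O(1)}$ and $N\le\lambda n^{O(1)}$. If $\lambda$ is a sufficiently large power of $n$, then $2^\lambda/s^n>2^{2N^{1-\varepsilon}}$, so the stated approximation distinguishes the two cases. ■

Define $\mathrm{VaR}_\beta(R):=\min\{t:P\{R\le t\}\ge\beta\}$ and $\mathrm{CVaR}_\beta(R):=\beta^{-1}\int_0^\beta\mathrm{VaR}_u(R)\,du$. Corollary 5.3 extends the result to these criteria.

**COROLLARY 5.3:** *Unless P = PSPACE, neither $\max_\phi\mathrm{VaR}_\beta(R^\phi)$ nor $\max_\phi\mathrm{CVaR}_\beta(R^\phi)$ has a fully polynomial approximation scheme, when $\beta$ and $f$ are given in binary.*

PROOF: In (5.1), take $\lambda$ so large that $s^n2^{-\lambda}\le1/(2\tau+2)$. Rewards are non-negative integers. Both maxima are therefore at least $\tau+1/2$ if the formula is true and at most $\tau$ if it is false, where $\tau\le n^C$. ■

## 6. CHECKING AN INTERACTIVE PROOF BY LINEAR TESTS

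The decisive sequences in Section 5 are exponentially unlikely, so that construction does not yield an inverse-polynomial additive gap. The next construction tests only the final assignment. The policy is made to record the arrival order in its choice of workers, and then to write a certificate that this record is valid.

The starting point is the theorem IP = PSPACE of Shamir [12], whose protocol has public coins and perfect completeness; see also [1, Chap. 8]. After dummy bits are inserted, it has the following form.

> For every language in PSPACE, an input can be mapped in polynomial time to a Boolean circuit $\mathcal A(\beta_1,\gamma_1,\ldots,\beta_r,\gamma_r)$ with this property. For $i=1,\ldots,r$, let an independent fair bit $\beta_i$ be revealed, after which a prover chooses the bit $\gamma_i$. If the input is in the language (the *yes case*), then some prover always makes $\mathcal A$ true. Otherwise (the *no case*), every prover makes $\mathcal A$ true with probability at most $1/2$.

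Fix $\mathcal A$ and put $q:=2r^2$. A *challenge* is a number $u\in\{1,\ldots,q\}$. A *record* is a tuple $(u,i,u^-,\gamma)$, where $u$ and $u^-$ are challenges, $1\le i\le r$, and $\gamma\in\{0,1\}$. Its *label* is $u$. Number the records $j=1,\ldots,\bar j$ in non-decreasing order of label, and give record $j$ the weight $(r\bar j^2+1)j+j^2$. Let $\mathcal C$ be the set of these weights and $\bar w$ the largest. Define
$$\theta(1):=q\bar w,\qquad\theta(u+1):=\theta(u)+1+\max\{w\in\mathcal C:w\text{ has label }u\}.$$
The increment from $u$ to $u+1$ lies strictly between the weights with label $u$ and those with label $u+1$. Hence, for $w\in\mathcal C$,
$$0\le\theta(u)-uw\le\theta(q),\quad\text{and the label of }w\text{ is the unique minimizer over }u.\tag{6.1}$$
Put $H:=r\theta(q)+1$ and $\Gamma:=H(r\bar w+1)$, and note that $H>q$.

A *list* $L$ is a sequence of $r$ pairs $(u_t,w_t)$ of a challenge and a record weight. For $c\in\mathcal C$, define
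$$\rho_c(L):=\sum_{t=1}^r\big(H|w_t-c|+\theta(u_t)-u_tw_t\big)\in\{0,\ldots,\Gamma\}.$$
A list is *accepting* if each $w_i$ is the weight of a record $(u_i,i,u_{i-1},\gamma_i)$, with $u_0:=1$, and $\mathcal A$ is true for these $\gamma_i$ and $\beta_i=u_i\bmod2$. Lemma 6.1 shows that a prover gains little if the order of the list is forgotten.

**LEMMA 6.1:** *Let $u_1,\ldots,u_r$ be independent and uniform, and let each $w_t$ be chosen before the later challenges are revealed. In the no case, the resulting list is a permutation of an accepting list with probability at most $3/4$.*

PROOF: The entry $u^-$ of some chosen record equals a later challenge with probability at most $\binom r2/q<1/4$. Suppose that this does not happen and that the list is a permutation of an accepting list. For $i\ge2$, the record with second entry $i$ names the challenge paired with the record with second entry $i-1$. That challenge must then have arrived earlier, so the list itself is accepting. The parities of the challenges are fair bits, independent of the numbers $\lceil u_t/2\rceil$. The list is thus accepting with probability at most $1/2$. ■

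Lemma 6.2 shows that upper bounds on the numbers $\rho_c$ suffice to identify a list.

**LEMMA 6.2:** *If $L'$ is accepting and $\rho_c(L)\le\rho_c(L')$ for all $c\in\mathcal C$, then $L$ is a permutation of $L'$.*

PROOF: By (6.1), the terms $\theta(u_t)-u_tw_t$ of any list have a sum in $[0,H)$. Therefore
$$\sum_t|w_t-c|\le\sum_t|w_t'-c|\qquad(c\in\mathcal C).\tag{6.2}$$
The smallest and largest $c$ give $\sum w_t=\sum w'_t$. The squares of $r$ record numbers sum to less than $r\bar j^2+1$, so the record numbers of the two lists also have equal sums.

The record number $j$ is a strictly concave function of the weight $w$. On $\mathcal C$, one can thus write $-j$ as an affine function of $w$ plus $\sum_ca_c|w-c|$, where $c$ ranges over the non-extreme points of $\mathcal C$ and every $a_c>0$. Summing over both lists shows that (6.2) holds with equality for all $c$. The two sides of (6.2), as functions of a real variable $c$, have kinks only in $\mathcal C$ and the same slopes outside its range. They coincide, and so the two multisets of weights are equal.

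The hypothesis now gives $\sum_t(\theta(u_t)-u_tw_t)\le\sum_t\min_u(\theta(u)-uw_t)$. By (6.1), each $u_t$ is the label of $w_t$. ■

The certificate is described next. By the Cook–Levin construction [1, Chap. 2], one can compute in polynomial time a conjunctive formula $\Psi$ in variables $z_1,\ldots,z_s$, with one to three literals per clause, as follows. Among its variables is a variable $z_{(c,v)}$ for each $c\in\mathcal C$ and $0\le v\le\Gamma$. A setting of these variables extends to a satisfying assignment exactly when $z_{(c,v)}=I_{\{\rho_c(L')=v\}}$ for all $(c,v)$, for some accepting list $L'$.

Put
$$d:=2s+1,\quad Q:=4d,\quad B:=8Qd^3,\quad U:=H(\Gamma+1),\quad\omega(j):=(\Gamma+1)(Bj+j^2).$$
Let $m\ge2Q$ be an integer, to be fixed in Section 7. A *helper window* contains $m$ workers at position $0$ and $Q$ workers at each position $1,\ldots,d$. A *selection* consists of $m$ of these workers. The *base selection* has $m-Q$ workers at position $0$ and four at every other position. For any selection, let $\delta_j$ be its count at position $j$ minus that of the base selection. Then $\sum\delta_j=0$ and $\sum|\delta_j|\le2Qd$. For $0\le c\le d$, define $\zeta_c:=\sum_j\delta_j(j-c)^+$ and
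$$D(c):=H\sum_j\delta_j|\omega(j)-\omega(c)|=U\sum_j\delta_j\big(B|j-c|+|j^2-c^2|\big).$$
Observe that $D(d)=-D(0)$.

Call a selection *balanced* if $D(0)=0$. Since $|\sum\delta_jj^2|\le B/4$, this is equivalent to $\sum\delta_jj=\sum\delta_jj^2=0$. A balanced selection satisfies $\zeta_0=\zeta_d=0$ and $\sum_j\delta_j|j-c|=2\zeta_c$. It also satisfies
$$|D(c)-2UB\zeta_c|\le\frac{UB}4,\qquad\sum_{c=1}^{2s}\zeta_c=\sum_j\delta_j\frac{j(j-1)}2=0.\tag{6.3}$$
It is determined by $\zeta$ through $\delta_j=\zeta_{j-1}-2\zeta_j+\zeta_{j+1}$, where $\zeta_{-1}=\zeta_{d+1}=0$.

The *encoding* of $z\in\{0,1\}^s$ is the balanced selection with $\zeta_{2i-1}=z_i$ and $\zeta_{2i}=-z_i$. It exists because the last formula gives $|\delta_j|\le4$ and $\delta_0=z_1$, and summation by parts gives $\sum\delta_j=\sum\delta_jj=0$ and $\sum\delta_jj^2=2\sum\zeta_c=0$. An encoding has at most $Q$ workers outside position $0$. The second difference of $B|j-c|+|j^2-c^2|$ in $j\ge1$ equals $-2$ for $j<c$, $2B+4c$ at $j=c$, and $2$ for $j>c$. Summation by parts therefore gives, for an encoding,
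$$D(2i-1)=\kappa_iz_i,\qquad\kappa_i:=U(2B+8i-6)>\Gamma.\tag{6.4}$$

Now take a list $L$ and selections from three helper windows, with quantities $D_k$ and $\zeta^k$ for $k=1,2,3$. A *test* is a tuple $(c,c_1,c_2,c_3,b)$, and it is *passed* if
$$\rho_c(L)+D_1(c_1)+D_2(c_2)+D_3(c_3)\le b.\tag{6.5}$$
Unless specified otherwise, $c=\min\mathcal C$ and $c_k=0$. Suppose that all three selections are balanced, and let $I\subseteq\{1,2,3\}$. By (6.3) and $\Gamma<UB/4$, an integer inequality $\sum_{k\in I}\zeta^k_{c_k}\le t$ is then equivalent to the test with these $c_k$ and $b=(2t+1)UB$. Such an inequality will stand for that test. The following tests are used.

- **(T1)** The eight tests with $c_1,c_2,c_3\in\{0,d\}$ and $b=\Gamma$.
- **(T2)** For all $i$ and $k\ne k'$, the tests $\zeta^k_{2i-1}+\zeta^{k'}_{2i}\le0$, $\ \zeta^1_{2i-1}\le1$, and $\zeta^1_{2i}\le0$.
- **(T3)** For each clause of $\Psi$, the test $\sum_k\zeta^k_{c_k}\le t$, with one term per literal. Here $c_k=2i$ if the $k$th literal is $z_i$, $c_k=2i-1$ if it is $\neg z_i$, and $t+1$ is the number of negated literals.
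- **(T4)** For each variable $z_i=z_{(c,v)}$, the test $(c,2i-1,0,0,v+\kappa_i)$.

Let $E$ be the number of distinct tests. The tests do not depend on $m$, and their number and entries are polynomial in the size of $\mathcal A$. Lemma 6.3 states what they achieve.

**LEMMA 6.3:**

*(i) If $L$ and three selections pass all tests, then $L$ is a permutation of an accepting list.*

*(ii) If $L$ is accepting, then some encoding, used in all three windows, passes all tests.*

*(iii) For each single test, some encoding, used in all three windows, passes it for every $L$.*

PROOF: (i) The tests (T1) give $\sum_k|D_k(0)|\le\Gamma<U$. Each $D_k(0)$ is a multiple of $U$, so the selections are balanced. By (6.3), the left sides of the inequalities $\zeta^k_{2i-1}+\zeta^{k'}_{2i}\le0$ sum to zero over all $i$ and $k\ne k'$. All of them are therefore equalities. As there are three windows, it follows that $\zeta^k_{2i-1}=z_i$ and $\zeta^k_{2i}=-z_i$, for integers $z_i$ that do not depend on $k$.

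The other tests in (T2) give $z_i\in\{0,1\}$, so each selection encodes $z$. By (T3), $z$ satisfies $\Psi$. Let $L'$ be an accepting list that corresponds to $z$. Then (T4) and (6.4) give $\rho_c(L)\le\rho_c(L')$ for all $c$, and Lemma 6.2 applies.

(ii) and (iii) An encoding of $z$ passes (T1) and (T2) for every $L$. It passes a test in (T3) if $z$ satisfies the clause. By (6.4), it passes a test in (T4) if $z_i=0$ or $\rho_c(L)=v$. For (ii), take a satisfying assignment that corresponds to $L$. For (iii), take an assignment satisfying the clause if the test is in (T3), and take $z=0$ otherwise. ■

## 7. TSSAP WITH POLYNOMIALLY BOUNDED DATA

This section turns each test into a family of contracts. Large numbers of filler tasks conceal which test applies until its marker arrives.

*Workers.* Window 0 contains $r$ workers for each record, and their *local weight* is the weight of that record. Windows 1, 2, and 3 are helper windows, in which position $j$ has local weight $\omega(j)$. All local weights lie in $[0,\omega(d)]$. Let $h_k$ be the number of workers in window $k$, and let $h:=\sum_kh_k\ge3m$. Put
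$$\nu:=h^4,\qquad\mu:=(m+1)\nu,\qquad n:=(m+1)\ell,$$
where the integer $\ell$ is chosen last. A worker in window $k$ has weight $(2k+1)\Lambda$ plus its local weight, with $\Lambda$ specified below. For $k=0,\ldots,4$, *buffer* $k$ contains $\mu_k$ workers of weight $2k\Lambda$. Here $\mu_1=\cdots=\mu_4=\mu$, and $\ell$ will be large enough that $\mu_0:=n-1-h-4\mu\ge\mu$.

*Tasks.* There are nine classes:

- *Fillers* of kind $k=0,\ldots,4$ have size $2kH$ and bonus zero.
- *Helpers* of kind $k=1,2,3$ have size $(2k+1)H$ and bonus zero.
- The challenges form one class. Challenge $u$ has size $H+u$ and bonus $-\theta(u)-u\Lambda$.

Challenges and helpers are called *requests*. The own window of a challenge is window 0, and that of a helper of kind $k$ is window $k$.

*Contracts.* Fix a test $(c,c_1,c_2,c_3,b)$. Put $\lambda_0:=\Lambda+c$ and $\lambda_k:=(2k+1)\Lambda+\omega(c_k)$ for $k=1,2,3$. Its contracts specify $r_0:=r$ challenges and $r_k:=m$ helpers of kind $k$. Let $h_k^+$ be the number of workers in window $k$ heavier than $\lambda_k$, and let $h_k^-:=h_k-r_k-h_k^+\ge0$. The contracts specify
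$$\mu_k+h_{k-1}^++h_k^-\in[\mu_k,\mu_k+h]\tag{7.1}$$
fillers of kind $k$, where $h_{-1}^+=h_4^-=0$. These counts total $n-1$. There is one contract for each possible value of the sum of the $r$ challenges, and this value determines the total size.

To define the quota, let $\psi(w):=2H\sum_{k=0}^3(w-\lambda_k)^+$. Let $\xi^\circ$ be $H$ for a challenge and the size for any other task. The *penalty* of a task assigned to weight $w$ is
$$\psi(w)-w\xi^\circ-\min_{w'\in\mathbb R}\big(\psi(w')-w'\xi^\circ\big),$$
plus $\theta(u)-u(w-\Lambda)$ if the task is challenge $u$. Every worker is used once, so the score equals a constant minus the total penalty. The constant depends only on the test. Define
$$b^\circ:=H\sum_{k=1}^3\Big((m-Q)\,\omega(c_k)+4\sum_{j=1}^d|\omega(j)-\omega(c_k)|\Big),$$
which is the penalty of three base selections. Set the quota so that a contract is fulfilled exactly when the total penalty is at most $b+b^\circ$. Finally, let $\Lambda$ be the least integer that exceeds $\omega(d)+|b|+b^\circ$ for every test.

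A contract determines its test, since the filler counts determine the $\lambda_k$ and the quota then determines $b$. Lemma 7.1 relates contracts to tests.

**LEMMA 7.1:** *Suppose that $n-1$ tasks match a contract of a given test.*

*(i) If an assignment fulfils the contract, then every request is in its own window, and the resulting list and selections pass the test.*

*(ii) Suppose that the requests are placed in their own windows, that the three selections are encodings, and that the test is passed. Then the fillers can be placed so as to fulfil the contract, with buffer $k$ given entirely to fillers of kind $k$.*

PROOF: Put $\lambda_{-1}:=-\infty$ and $\lambda_4:=+\infty$. The slope of $\psi$ between $\lambda_{k-1}$ and $\lambda_k$ is $2kH$. A filler of kind $k$ thus has non-negative penalty, which is zero if $\lambda_{k-1}\le w\le\lambda_k$. A helper of kind $k$ has penalty at least $H|w-\lambda_k|$, with equality in its own window. A challenge $u$ has penalty at least
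$$H|w-\lambda_0|+\theta(u)-u(w-\Lambda),$$
again with equality in its own window. This expression is at least $|w-\lambda_0|$, because $H>q$ and $\theta(u)\ge uc$.

All penalties are therefore non-negative. A request outside its own window has penalty at least $\Lambda-\omega(d)>b+b^\circ$. If all requests are in their own windows, then their total penalty is $b^\circ$ plus the left side of (6.5). This proves (i).

For (ii), give the $h_k^+$ heaviest unused workers of window $k$ to fillers of kind $k+1$, and the other $h_k^-$ to fillers of kind $k$. At most $h_k^+$ unused workers of the window are heavier than $\lambda_k$, so the second group has weights at most $\lambda_k$. The number of workers of weight exactly $\lambda_k$ is $r$ in window 0. In a helper window it is $m$ if $c_k=0$ and $Q$ otherwise. In each case it is at least the number of requests of that window placed at weights $\ge\lambda_k$. Hence the first group has weights at least $\lambda_k$. Every filler then has penalty zero. ■

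Apply Lemma 4.1 to this scheme, and let $J$ be the number of markers. Define $f$ by
$$f(\text{challenge }u)=\frac r{qm\ell},\quad f(\text{helper }k)=\frac1\ell,\quad f(\text{filler }k)=\frac\nu\ell\ \ (k\ge1),\quad f(\text{marker})=\frac1{mJ\ell},$$
and give the remaining mass to filler 0. Put
$$\alpha_0:=P\Big\{\sum x<T\Big\},\qquad g:=\frac1{J\mu^2\sqrt{rm^3}}.$$
Lemma 7.2 contains the central estimate. In the yes case a loss essentially requires two particular tasks to arrive late, whereas in the no case one late task suffices. This produces the different powers of $m$.

**LEMMA 7.2:** *There are absolute constants $c_0>0$ and $m_0$ with the following property. If $m\ge\max\{m_0,r,2Q\}$ and $\ell\ge81(m+1)m^2\nu^2/g$, then*
$$V^*\le\alpha_0+\frac{21ErQ^2g}{m^2}\ \text{ in the yes case},\qquad V^*\ge\alpha_0+\frac{c_0g}m\ \text{ in the no case}.$$

PROOF: The bound on $\ell$ ensures that $\mu_0\ge\mu$ and that $f$ is a probability mass function. By Lemma 4.1, the failure probability of a policy is $\alpha_0$ plus the probability that it fails and $\sum x=T$.

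The values other than filler 0 have total probability at most $9\nu/\ell$. By Le Cam's inequality [8], a binomial law with parameters $(k,\pi)$ is within total variation distance $k\pi^2$ of the Poisson law with the same mean. Split the total count multinomially among the values. In any fixed set of periods, the counts of these values are then jointly within distance
$$n(9\nu/\ell)^2\le g/m^2\tag{7.2}$$
of independent Poisson variables with the same means. Two consequences of Stirling's formula are also used. A Poisson law with mean $\lambda\ge1$ has all point masses at most $\lambda^{-1/2}$. Its masses at integers within $\sqrt\lambda$ of the mean are at least an absolute constant times $\lambda^{-1/2}$.

*The yes case.* Over all $n$ periods, the mean counts are at least $r$ for challenges, at least $m$ for each helper kind, $\mu$ for each filler kind $k\ge1$, and at most $2/J$ for each marker. Given a test and the challenges, only one marker of that test can match. Hence (7.2) gives
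$$P\Big\{\sum x=T\Big\}\le E\,(2g+g/m^2)\le3Eg.\tag{7.3}$$
Conditional on this event and on the multiset of tasks, the arrival order is uniform.

Call a helper *late* if at least $m-Q$ helpers of its kind precede it. Call a filler of kind $k$ *late* if at least $\mu_k$ fillers of its kind precede it. Consider the following policy, which acts arbitrarily whenever the instructions cannot be followed.

- The marker receives worker $n$.
- The $i$th challenge $u_i$ receives the record $(u_i,i,u_{i-1},\gamma_i)$, where $\gamma_i$ is the reply of the winning prover.
- Helpers that are not late receive position 0 in their own window. When the first late helper arrives, an encoding is fixed. It is taken from Lemma 6.3(ii) if all $r$ challenges have arrived, and otherwise from Lemma 6.3(iii) if the marker has arrived. The late helpers complete this encoding in each window.
- Fillers that are not late receive their buffers. Late fillers are placed as in Lemma 7.1(ii), provided that the marker and all requests have arrived.

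By Lemmas 4.1 and 7.1, this policy can fail on a sequence with $\sum x=T$ only in two ways.

In the first, the marker and some challenge both follow the first late helper of some kind. Fix the challenge and the kind. Among these two tasks and the $m$ helpers, both tasks must occupy the last $Q+1$ places. This has probability $(Q+1)Q/((m+2)(m+1))\le2Q^2/m^2$. The first way thus has conditional probability at most $6rQ^2/m^2$.

In the second, the marker or a request follows a late filler. By (7.1), a given task follows a late filler of a given kind with probability at most $h/\mu$. The second way thus has conditional probability at most
$$5(3m+r+1)h/\mu\le25/h^3\le1/m^2.$$
The sum is at most $7rQ^2/m^2$, and (7.3) gives the first bound.

*The no case.* Fix a deterministic policy. Let $F$ be the event that the first $m\ell$ periods contain exactly $r$ challenges, exactly $m$ helpers of each kind, no marker, and between $m\nu$ and $m\nu+\sqrt\nu$ fillers of each kind $k\ge1$. The respective means are $r$, $m$, $1$, and $m\nu$. For an absolute constant $c'>0$,
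$$P(F)\ge\frac{c'}{m^2\sqrt{rm^3}}-\frac g{m^2}.\tag{7.4}$$

Condition on $F$ and on the classes of the first $m\ell$ tasks. The challenges are then independent and uniform, and each receives a worker before the next is seen. Apply Lemma 6.1, substituting an arbitrary record if a challenge is placed outside window 0. With probability at least $1/4$, either some request is outside its own window or the list is not a permutation of an accepting list. In the first case choose any test. In the second, with all requests in their own windows, choose a failed test, which exists by Lemma 6.3(i). Take the contract of the chosen test that has the observed sum of challenges. By Lemmas 4.1(iii) and 7.1(i), the policy fails if the last $\ell$ periods complete the sequence to a match with this contract and its marker.

Such a completion requires no further request, exactly one marker of a prescribed value, and a prescribed number of fillers of each kind $k\ge1$. The count of filler 0 is then automatically correct. By (7.1) and $h\le\sqrt\nu$, each prescribed number lies within $\sqrt\nu$ of its mean $\nu$. In the last $\ell$ periods, requests and markers have total mean at most 5, and the prescribed marker has mean $1/(mJ)$. These periods are independent of the past. After decreasing $c'$ if necessary, the completion has conditional probability at least
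$$\frac{c'}{\nu^2mJ}-\frac g{m^2}.\tag{7.5}$$

The leading terms of (7.4) and (7.5) are each at least $c'g$, and their product is at least $c'^2g/m$. If $m_0^2\ge2/c'$, then each expression is at least half its leading term. The second bound follows with $c_0:=c'^2/16$. ■

Theorem 7.3 is the main result.

**THEOREM 7.3:** *There is an absolute constant $C$ such that the following holds for every fixed $\varepsilon\in(0,1)$. Given an $n$-stage TSSAP and a multiple $\alpha$ of $1/n$, it is PSPACE-hard to distinguish*
$$V^*\le\alpha\qquad\text{from}\qquad V^*\ge\alpha+n^{-\varepsilon}.$$
*This remains true under all of the following restrictions:*

- *The worker values, the task values, the target, and a common denominator of $f$ are positive integers at most $n^C$.*
- *$\max_jp_j\le(1+1/n)\min_jp_j$.*
- *$1/4\le V^*\le3/4$.*

*In particular, deciding whether $V^*\le\alpha$ is PSPACE-complete, even if all numbers are written in unary.*

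PROOF: Take $m:=r(C_1QE)^2$, where $C_1$ is a large absolute integer. Then $g$ is rational, the condition on $m$ in Lemma 7.2 holds, and $21ErQ^2/m\le c_0/2$. The two bounds of that lemma differ by at least $c_0g/(2m)$.

The numbers $m$, $H$, $\Lambda$, $\mu$, $J$, and $1/g$ are polynomial in the size of $\mathcal A$ and do not depend on $\ell$. Choose a polynomially large $\ell$ that satisfies the condition of Lemma 7.2, exceeds $H$, $\Lambda$, and $qmJ$, and gives $2n^{-\varepsilon}\le c_0g/(2m)$. All data of the scheme are then at most $n^{O(1)}$, with an absolute exponent, and $f$ has the common denominator $qmJ\ell\le n^2$. Lemma 4.1 gives the first two restrictions.

The levels are polynomially bounded, so $\alpha_0$ can be computed exactly by $n$ convolutions. Let $\alpha$ be the yes-case bound of Lemma 7.2, rounded up to a multiple of $1/n$. Then $V^*\le\alpha$ in the yes case and $V^*\ge\alpha+n^{-\varepsilon}$ in the no case.

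Every policy fails if there is no marker and succeeds if there are at least two. By (7.2), the number of markers is within distance $g/m^2$ of a Poisson variable with mean $1+1/m$. For large $C_1$, both events have probability above $1/4$, which gives the third restriction. Membership in PSPACE follows from Proposition 3.1. ■

Corollary 7.4 collects the consequences for algorithms, for the continuous model, and for the form of good policies. A circuit *describes* a policy if it maps the history, and possibly random bits, to the next worker.

**COROLLARY 7.4:** *Fix $\varepsilon\in(0,1)$.*

*(i) Approximating $V^*$ within additive error $n^{-\varepsilon}$ is PSPACE-hard under the restrictions of Theorem 7.3.*

*(ii) It is also PSPACE-hard for task values with a positive, piecewise constant density on $[0,1]$, where the density, the integer worker values, and the rational target are bounded by a fixed polynomial in $n$.*

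*(iii) Suppose that every instance satisfying the restrictions of Theorem 7.3 has a policy with failure probability at most $V^*+n^{-\varepsilon}$ that is described by a circuit of size bounded by a fixed polynomial in $n$. Then PSPACE = MA.*

PROOF: Apply Theorem 7.3 with $\varepsilon/2$. The reduction can make $n$ so large that the gap is at least $5n^{-\varepsilon}$. This proves (i).

For (ii), add to each task an independent uniform variable on $[0,1/(4\sum_jp_j)]$, and replace $\tau$ by $\tau+1/2$. The original rewards are integers, so the outcome of every assignment is unchanged. The noise serves a policy only as a source of randomness, so $V^*$ is unchanged. Next replace each task, with probability $n^{-3}$, by a uniform variable on $[0,n^C+1]$. This changes each failure probability by at most $n^{-2}$. Dividing the task values and the target by $n^C+1$ gives the required density, and the gap remains above $2n^{-\varepsilon}$.

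For (iii), use the circuit as a certificate. The verifier simulates it on $O(n^2)$ independent task sequences, replacing any illegal choice by a legal one. It accepts if the observed failure frequency is at most $\alpha+3n^{-\varepsilon}$. In the yes case some circuit has failure probability at most $\alpha+n^{-\varepsilon}$. In the no case every circuit has failure probability at least $\alpha+5n^{-\varepsilon}$. Chebyshev's inequality gives bounded error. Hence PSPACE $\subseteq$ MA, and the reverse inclusion is standard. ■

*Remark:* For a density bounded by $\bar f$, the proof of Proposition 5.7 in [2] bounds the error of the grid method with $k$ equal subintervals by $(n-1)\bar f\tau/(k\min_jp_j)$. A polynomial grid therefore suffices for the instances in Corollary 7.4(ii). The only exponential factor in that method is the number of subsets of workers, and the corollary shows that it cannot be replaced by a polynomial unless P = PSPACE.

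## 8. CONCLUSION

This paper determines the worst-case complexity of the SSAP under the threshold criterion. With the same *i.i.d.* tasks and product rewards, the change of objective turns a problem solved by a table of breakpoints into a strongly PSPACE-complete one. The hardness persists at additive error $n^{-\varepsilon}$, for discrete tasks and for continuous tasks with polynomially bounded densities. With probabilities in binary, it persists at relative error $2^{N^{1-\varepsilon}}$.

The reductions use many distinct worker values. This is necessary for polynomially bounded integer data unless P = PSPACE, since with $k$ distinct worker values (3.1) has at most $(n+1)^k(\tau+1)$ relevant states. The results do not address a constant additive error, a bounded number of task values, or a density on $[0,1]$ that is fixed independently of $n$. It would also be of interest to learn whether conditional value-at-risk remains hard at a fixed risk level.
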